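# Stitching Connectivity of Wide Networks: A Reprogramming Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Model stitching compares two neural networks by joining the bottom of one to the top of the other through an affine layer. Bansal, Nakkiran and Barak conjectured that independent runs of SGD can be stitched at every layer with little loss. We prove this for fully connected leaky-ReLU networks of any fixed depth in the feature-learning scaling. At width $m$, the stitching penalty is at most $m^{-c}$ whenever training moves the weights by at most $m^{c}$ in Frobenius norm and the top network is non-degenerate. The result holds for every distribution of bounded inputs and covers clipped SGD over a polynomially long horizon. It even holds for networks trained on unrelated tasks. The proof compresses the top of one network into a narrow network of the same depth, and then reprograms the top of the other to compute that narrow network exactly.

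## 1 Introduction

Deep networks trained from different random seeds reach similar accuracy with very different weights. A basic question is whether their internal representations are interchangeable. Model stitching (Lenc & Vedaldi, 2015) tests this directly. It freezes the first layers of a network $A$ and the remaining layers of a network $B$, and fits one affine layer between them. Bansal et al. (2021) and Csiszárik et al. (2021) found that this costs almost no accuracy. Bansal et al. named the property *stitching connectivity* and conjectured, informally, that independent SGD runs have it (their Conjecture 2). They viewed it as evidence that SGD favors minima with essentially the same representations.

To our knowledge, the conjecture has remained open for deep trained networks. The closest theoretical results align the hidden representations of the two networks (Guth et al., 2024; Ferbach et al., 2024). They have two limitations: (1) for deep networks, they assume an independence structure for the trained weights, and (2) where they analyze SGD, they treat two-layer networks that follow a common mean-field trajectory. We avoid both by treating the stitching layer as a program for the frozen top network.

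We make three contributions. (1) We prove stitching connectivity at a polynomial rate, for every training procedure whose displacement is at most a small power of the width. (2) We show that the top of any such network can be compressed to a narrow network of the same depth, although its weight matrices have Frobenius norm of order $\sqrt m$. (3) We show that a non-degenerate top can be reprogrammed to compute every narrow network of the same depth. All three results allow the trained weights to depend arbitrarily on the initialization.

## 2 Preliminaries and Related Works

**Model Stitching.** Fix a depth $L\ge 2$ and a slope $a\in(0,1)$, and let $\sigma(z)=\max(z,az)$. Inputs lie in the unit ball of $\mathbb R^d$, with $d\le m$. A network of width $m$ computes
$$h_0=x,\qquad h_j=\sigma(W_jh_{j-1})\in\mathbb R^m\quad(1\le j\le L),\qquad f=\langle w,h_L\rangle .$$
Its *top* at layer $\ell$ is the map $F_\ell:\mathbb R^m\to\mathbb R$ formed by the later layers, so that $f=F_\ell\circ h_\ell$. The matrices $W_j$ are initialized at matrices $G_j$ with independent $N(0,1/m)$ entries. When $w$ has entries of order $m^{-1/2}$ and step sizes are of order one, this is the feature-learning scaling of Yang & Hu (2021).

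**Definition 1 (Stitching penalty).** For a risk $\mathcal L$, the penalty of stitching $A$ to $B$ at layer $\ell$ is
$$\inf_{S\text{ affine}}\mathcal L(F^B_\ell\circ S\circ h^A_\ell)-\max\{\mathcal L(f^A),\mathcal L(f^B)\}.$$

Bansal et al. subtract the risk of the top network. The two conventions agree when the runs have equal risk.

Guth et al. (2024) proved that hidden activations converge up to rotation in their rainbow model, which postulates conditionally independent neurons. Ferbach et al. (2024) obtained permutation alignments for two-layer mean-field SGD and for deep networks with independent neurons. Empirically, Smith et al. (2025) observed that stitching can succeed between networks that use very different information.

**Model Reprogramming.** Reprogramming adapts a frozen network by transforming its input (Elsayed et al., 2019). Englert & Lazić (2022) analyzed it for random two-layer networks, and Liu et al. (2026) showed that fixed transformers can simulate others through their embeddings. Chung et al. (2025) control a trainable input layer through the smallest eigenvalue of a Gram matrix of the frozen model's Jacobians. Condition (T2) in our proof is a bound of this type. Synthesizing weights by rescaling frozen neurons, which we also do, appears in work on normalization layers (Giannou et al., 2023).

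**Masks and Jacobians.** Consider a top $F$ with $p$ hidden layers, renumbered $1,\dots,p$. Let $\pi(u)\in\mathbb R^{pm}$ list its preactivations at input $u$. A *mask* $D=(D_1,\dots,D_p)$ consists of diagonal matrices with diagonal entries in $\{a,1\}$. Put $W_{p+1}=w^\top$ and
$$M_{ij}=W_iD_{i-1}W_{i-1}\cdots D_{j+1}W_{j+1}\qquad(0\le j<i\le p+1).$$
Let $J=(M_{i0})_{i\le p}$, let $\Gamma=(M_{ij})_{1\le j<i\le p}$, and let $g_0^\top=M_{p+1,0}$ and $g^\top=(M_{p+1,j})_{1\le j\le p}$. With $\nu=\sigma(\pi)-D\pi$, unrolling the layers gives, for every mask and every input,
$$\pi=Ju+\Gamma\nu,\qquad F(u)=\langle g_0,u\rangle+\langle g,\nu\rangle. \tag{1}$$
Since $\Gamma$ is strictly block lower triangular, the first equation determines $\pi$ uniquely. A mask is *consistent* with $u$ if $\nu(u)=0$.

## 3 Theoretical Framework

We aim to reproduce $f^A$ using the bottom of $A$ and the top of $B$. For any intermediate network $N$, the error splits into two parts:
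$$F^B_\ell\circ S\circ h^A_\ell-f^A=\underbrace{(F^B_\ell\circ S-N)\circ h^A_\ell}_{\text{Emulation Error}}+\underbrace{(N-F^A_\ell)\circ h^A_\ell}_{\text{Compression Error}}. \tag{2}$$

Throughout, $R=m^c$, where $c=c(L,a)>0$ is sufficiently small, and $m\ge m_0(L,a)$. A network is *admissible* if $\|W_j-G_j\|_F\le R$ for all $j$ and $\|w\|\le R$. The network that supplies the top needs three further properties.

**Assumption 1 (Non-degeneracy).**

1. The output is at least $1/R$ at some input and at most $-1/R$ at another.
2. At least $m/R$ entries of $\sqrt m\,w$ lie in $[1/R,R]$, and at least $m/R$ lie in $[-R,-1/R]$.
3. For every top and every mask, $g_0^\top$ and any $m-1$ rows of $J$ are linearly independent.

### 3.1 Stitching Error & Stitching Penalty

**Theorem 1 (Stitching).** Let $\mu$ be any distribution on the unit ball. With probability at least $1-e^{-\sqrt m}$ over the two initializations, the following holds. For every admissible $A$, every admissible $B$ satisfying Assumption 1, and every $1\le\ell\le L$, there is an affine map $S$ with
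$$\|F^B_\ell\circ S\circ h^A_\ell-f^A\|_{L^2(\mu)}\le m^{-c}.$$

The proof is given in Section 4.3. We next specialize to SGD with labels $\pm1$ and the logistic loss. Fix a readout with $\lfloor m/2\rfloor$ entries equal to $m^{-1/2}$ and the others equal to $-m^{-1/2}$. Train all hidden layers for $T$ steps of size $\eta$. Minibatches are drawn independently from a fixed distribution, which may be the empirical distribution of a training set. Gradients are clipped to norm $b\in(0,\infty]$, where $b=\infty$ means no clipping.

**Corollary 1 (Stitching connectivity of SGD).** For almost every $\eta>0$ and every $T$, two independent runs satisfy the following with probability at least $1-2e^{-\sqrt m}$. If both are admissible and satisfy item 1 of Assumption 1, then their stitching penalty is at most $m^{-c}$, at every layer and in both directions.

Admissibility is automatic when $\eta bT\le m^c$. Item 1 is automatic for a run whose risk is at most half the probability of the rarer label.

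The proof is given in Appendix A.5.

**Summary and Remark.** The initial matrices have operator norm at most 3, whereas the updates may have operator norm $m^c$. The networks can therefore move far outside the kernel regime, and the two runs need not approach a common limit. Theorem 1 also allows $B$ to be trained on an unrelated task. Hence, at large width, a small penalty under unrestricted affine stitching does not require any bias of SGD toward shared representations.

## 4 Relation between Trained Networks and Narrow Networks

We bound the two terms of Eq. (2) separately. Both bounds use the same imbalance. Up to small errors, an admissible update is described by $m^{1+O(c)}$ numbers, while the initialization contains order $m^2$ independent entries. Training cannot remove most of this randomness.

### 4.1 Compression of the Top of $A$

**Theorem 2 (Compression).** There is $C_*=C_*(L)$, independent of $c$, with the following property. Let $k=\lceil R^{C_*}\rceil$ and fix $\mu$. With probability at least $1-\frac12e^{-\sqrt m}$, for every admissible $A$ and every $1\le\ell<L$, some network $N$ with $L-\ell$ hidden layers of width $k$ satisfies
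$$\|N\circ h^A_\ell-f^A\|_{L^2(\mu)}\le 1/R .$$

The proof is given in Appendix A.2. We split each hidden vector into its leading principal components and a remainder. Uniformly over training procedures, the next layer sees the remainder as Gaussian noise. The layers then act on low-dimensional summaries, which can be computed by sampling neurons as in Maurey's method (Pisier, 1981; Barron, 1993).

### 4.2 Emulation by the Top of $B$

**Theorem 3 (Emulation).** Let $k$ be as in Theorem 2. With probability at least $1-\frac12e^{-\sqrt m}$, the following holds for every admissible $B$ satisfying Assumption 1 and every $1\le\ell<L$. For every network $N$ on $\mathbb R^m$ with $L-\ell$ hidden layers of width $k$, and every bounded set $\mathcal B\subset\mathbb R^m$, there is an affine $S$ such that $F^B_\ell\circ S=N$ on $\mathcal B$.

The proof is given in Appendices A.3 and A.4. We find a point on the decision boundary of the top at which selected neurons, in every layer, have preactivation exactly zero. Far along the ray through this point, all other neurons act linearly. Each neuron of $N$ is represented by several selected neurons, whose scales are chosen to produce the required outgoing weights.

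### 4.3 The Stitched Model

*Proof of Theorem 1.* For $\ell<L$, take $N$ from Theorem 2. Apply Theorem 3 with $\mathcal B$ the image of the unit ball under $h^A_\ell$. In Eq. (2), the first term vanishes and the second has norm at most $1/R$. For $\ell=L$, take $S=w^B(w^A)^\top/\|w^B\|^2$. ∎

**Discussion of Assumptions.** Some condition on $B$ is necessary, since a zero readout cannot be stitched to compute a nonzero function. Item 1 says that $B$ predicts both labels. Item 2 holds for the fixed readout of Corollary 1 and is easy to check for a trained readout. Item 3 excludes a null set of weights.

The conjecture of Bansal et al. is informal, and our results establish it for the stated architecture and scaling. They do not cover convolutions, vector outputs, the slope $a=0$, or the output scaling of the kernel regime. The exponent $c$ decreases quickly with depth. We neither bound the norm of $S$ nor show that gradient descent finds it.

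## 5 Conclusion

We proved that wide leaky-ReLU networks are stitching-connected after polynomially long training. The top of one network is close to a narrow network, and the top of the other can be reprogrammed to compute it. Since this mechanism does not use shared features, inferring representational similarity from stitching at large width requires more than affinity of the stitching layer. Norm constraints are a natural candidate.

## A Appendix

### A.1 Notation and Standard Facts

Constants $C,c_0,c_1,\dots$ depend only on $L$ and $a$, and never on $c$. We write $X\lesssim Y$ for $X\le R^{C}Y$. Thus $t\gtrsim1$ means $t\ge R^{-C}$. The exponent $c$ is chosen last, so every quantity $\lesssim1$ below is at most $m^{1/100}$. We write $M[I,I']$ for a submatrix.

We use the following standard facts (see Vershynin, 2018). In the first two, entries are independent $N(0,1/m)$.

- **(F1)** A 1-Lipschitz function of a Gaussian vector has variance at most $1/m$, and exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$. The distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-mt^2/2}$.
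- **(F2)** For $r\le q$, the singular values of a $q\times r$ Gaussian matrix lie within $\sqrt{r/m}+t$ of $\sqrt{q/m}$, except with probability $2e^{-mt^2/2}$.
- **(F3)** Take $q\ge R(r+1)$ i.i.d. centered Gaussian vectors in $\mathbb R^r$ with covariance $\succeq s^2I$. Except with probability $e^{-c_1R}$, every unit vector has inner product at least $s$ with at least $q/10$ of them. This follows from the VC inequality for halfspaces and $\Pr[N(0,1)\ge1]>0.15$.

We work on the event that $\|G_j\|\le3$ for all $j$. Then $\Lambda=R^{L+2}$ bounds, for all admissible networks, the norms of the hidden vectors, the norms of $J,\Gamma,g$, and the Lipschitz constants of $\pi$ and $F$.

### A.2 Theorem 2 and Its Proof

**Step 1: a net of updates.** Put $\varepsilon=1/(6R\Lambda^2)$. A matrix of Frobenius norm at most $R$ is within $\varepsilon/2$, in operator norm, of its truncation to rank at most $4R^2/\varepsilon^2$. Hence the admissible tuples $(W_j-G_j)_j$ have a deterministic $\varepsilon$-net in operator norm of size at most $e^{Hm}$, where $1\le H\lesssim1$.

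For a net point $\Delta$, let $\bar W_j=G_j+\Delta_j$, with hidden vectors $\bar h_j$. Passing to the nearest net point changes each hidden vector, and the output, by at most $\Lambda\varepsilon$.

**Step 2: summaries.** For $j<L$, let the orthonormal columns of $U_j$ be the eigenvectors of $\mathbb E_\mu\bar h_j\bar h_j^\top$ with eigenvalue above a threshold $\lambda_j$, chosen below. There are at most $r_j=\Lambda^2/\lambda_j$ of them. Let $U_L=w/\|w\|$ and $r_L=1$. The case $w=0$ is trivial. Define the 1-Lipschitz summary
$$s_j(h)=\big(U_j^\top h,\ \|h-U_jU_j^\top h\|\big).$$
For a pair $(\phi,\tau)$ and $\xi\sim N(0,I/m)$, let $Y=\sigma(\bar W_{j+1}U_j\phi+\tau\xi)$. Define $T_{j+1}(\phi,\tau)=(\phi',\tau')$ by
$$\phi'=U_{j+1}^\top\mathbb EY,\qquad \tau'^2=\mathbb E\|Y-U_{j+1}\phi'\|^2=\mathbb E\|Y\|^2-\|\phi'\|^2 .$$
These are the coordinates of an orthogonal projection of $Y$ in $L^2(\xi;\mathbb R^m)$ and the norm of the residual. Thus $T_{j+1}$ is $(R+3)$-Lipschitz and fixes $0$.

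We claim that thresholds $\lambda_j\gtrsim1$ can be chosen so that, for all net points and all $w$,
$$\|s_{j+1}(\bar h_{j+1})-T_{j+1}(s_j(\bar h_j))\|_{L^2(\mu)}\le\varepsilon. \tag{3}$$

Fix $\Delta$, and condition on $G_1,\dots,G_j$ and $G_{j+1}U_j$. Write $\bar h_j=U_j\phi+e$ and $\tau=\|e\|$, where $\phi=U_j^\top\bar h_j$. For every matrix $E$ we have
$$\|Ee\|_{L^2(\mu)}\le\sqrt{\lambda_j}\,\|E\|_F. \tag{4}$$
Therefore $\tilde h=\sigma(\bar W_{j+1}U_j\phi+G_{j+1}e)$ is within $R\sqrt{\lambda_j}$ of $\bar h_{j+1}$ in $L^2(\mu)$. For each $x$, the conditional law of $\tilde h(x)$ is the law of $Y$.

For a unit vector $v$, consider
$$X_v=\|\langle v,\tilde h-\mathbb EY\rangle\|_{L^2(\mu)},\qquad X_*=\big\|\,\|\tilde h\|-(\mathbb E\|Y\|^2)^{1/2}\big\|_{L^2(\mu)} .$$
By the variance bound in (F1), both have conditional mean at most $2\Lambda/\sqrt m$. By (4), both are $\sqrt{\lambda_j}$-Lipschitz in the unconditioned part of $G_{j+1}$.

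Apply (F1) with a union bound over $\Delta$ and over a $1/2$-net of the sphere of size $5^m$. Since $X_v$ is a seminorm in $v$, the net controls all unit vectors. Except with probability $e^{-m}$, all these statistics, with $\bar h_{j+1}$ in place of $\tilde h$, are at most
$$\zeta=C\big(\Lambda/\sqrt m+(R+\sqrt H)\sqrt{\lambda_j}\big).$$
The first component in (3) then has error at most $\sqrt{r_{j+1}}\,\zeta$. Using $|s-t|^2\le|s^2-t^2|$ for $s,t\ge0$, the second has squared error at most $2\Lambda(1+\sqrt{r_{j+1}})\zeta$. The number $H$ does not depend on the thresholds. Choosing $\lambda_{L-1},\dots,\lambda_1\gtrsim1$ in this order proves (3).

Let $\Phi(h)$ be $\|w\|$ times the first component of $T_L\circ\cdots\circ T_{\ell+1}(s_\ell(h))$. Step 1, Eq. (3) and the Lipschitz bounds give
$$\|\Phi\circ h^A_\ell-f^A\|_{L^2(\mu)}\le3\Lambda^2\varepsilon=1/(2R).$$

**Step 3: sampling.** We represent a summary by a vector $y$ and two matrices, as $(\phi,\tau)=(Ey,\|\bar Ey\|)$. Initially $y=h^A_\ell$, $E=U_\ell^\top$ and $\bar E=I-U_\ell U_\ell^\top$.

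To implement $T_{j+1}$, let $b_i$ and $v_i$ be the rows of $\bar W_{j+1}U_j$ and $U_{j+1}$. Put
$$\omega_i=\|b_i\|^2+\|v_i\|^2+1/m,\qquad \Omega=\sum_i\omega_i\lesssim1,\qquad q_i=\omega_i/\Omega .$$
For $t\le k$, independently draw $i_t\sim q$ and $\gamma_t\sim N(0,I/m)$. Define a layer of width $k$ by
$$y'_t=\sigma\Big(\frac{\langle b_{i_t},Ey\rangle+\langle\gamma_t,\bar Ey\rangle}{\sqrt{kq_{i_t}}}\Big).$$
Let $V$ have rows $v_{i_t}/\sqrt{kq_{i_t}}$, so that $\|V\|^2\le\Omega$. Set $E'=V^\top$ and $\bar E'=I-VV^\top$.

Fix $y$. By positive homogeneity, $V^\top y'$ and $\|y'-V\phi'\|^2$ are averages of $k$ independent terms with means $\phi'$ and $\tau'^2$. These terms are bounded respectively by
$$\Omega(\|\phi\|+\tau|Z|)\quad\text{and}\quad\Omega(\|\phi\|+\|\phi'\|+\tau|Z|)^2,$$
where $Z$ is standard normal. Hence $(E'y',\|\bar E'y'\|)$ approximates $T_{j+1}(\phi,\tau)$ with root mean square error $\lesssim k^{-1/4}\|(\phi,\tau)\|$.

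Use independent samples in successive layers, and read out $\|w\|E'y'$ at the end. The resulting network approximates $\Phi\circ h^A_\ell$ with root mean square error $\lesssim k^{-1/4}$ over the samples and $x\sim\mu$. The implicit exponent does not depend on $k$. For $C_*$ large, some realization has error at most $1/(2R)$. ∎

### A.3 Lemmas for Theorem 3 and Their Proofs

Fix a top with $p=L-\ell$ hidden layers, and use the notation of Eq. (1). Let $J_{\mathbf 1}$ denote $J$ for the all-ones mask. Put $n=\lfloor m^{3/4}\rfloor$.

A *pool* consists of disjoint sets of $n$ neurons: two sets $P_j^+,P_j^-$ in each layer $j$, and one more set $Q$ in layer $p$. Their union is $P$.

A *block* of the pool consists of disjoint groups $K^\pm_{j,t}\subset P_j^\pm$, for $j\le p$ and $t\le k$. Their union is $K$. Its parts above and below layer $j$ are $K_{>j}$ and $K_{<j}$. Each group in layer $j$ has size $\lceil R\rceil(|K_{>j}|+1)$. By downward induction, $|K|\lesssim1$.

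A block is *good*, for given weights and a given mask, if the following hold.

- **(B1)** For every $j<p$ and every unit $y\in\mathbb R^{K_{>j}}$, each group in layer $j$ contains a neuron $b$ with $\langle y,\Gamma[K_{>j},b]\rangle\ge c_0/\sqrt m$.
- **(B2)** For every unit $y\in\mathbb R^{K_{<p}}$, we have $\|\Gamma[Q,K_{<p}]\,y\|_1\ge c_0n/\sqrt m$.

The first lemma lets us treat masks and pools as if they had been chosen before the initialization.

**Lemma 1.** With probability at least $1-e^{-m}$, for every mask and every pool there are weights $G'=(G'_1,\dots,G'_p)$ with $\|G-G'\|_F\le C$ and the following properties. Primes indicate matrices computed from $G'$.

- **(T1)** $\|G'_j\|\le3$ for all $j$.
- **(T2)** $y^\top J'J_{\mathbf 1}'^\top y\ge c_0\|y\|^2$ for every $y$ with at most $3pn$ nonzero entries.
- **(T3)** For every $s$, each submatrix of $\Gamma'$ with at most $s$ rows and $s$ columns has norm at most $C\sqrt{s\log m/m}$.
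- **(T4)** At least half of the blocks are good for $G'$.

Consequently, all admissible weights satisfy
$$\|J-J'\|_F+\|J_{\mathbf 1}-J'_{\mathbf 1}\|_F+\|\Gamma-\Gamma'\|_F\lesssim1. \tag{5}$$

*Proof.* There are at most $e^{Cm}$ pairs of a mask and a pool. By the last part of (F1), it suffices to show that, for each fixed pair, Gaussian weights $G'$ satisfy (T1)–(T4) with probability at least $1/2$. Eq. (5) then follows by telescoping the matrix products.

Property (T1) follows from (F2). For (T3), write $M'_{ij}=ZG'_{j+1}$, where $Z$ is independent of $G'_{j+1}$ and has norm at most $3^p$ under (T1). Any $s$ rows of $Z$ span at most $s$ dimensions. Apply (F2) and a union bound over the rows and columns.

For the other properties, fix vectors $y,z,z'$ and diagonal matrices $E,E'$ with diagonal entries in $[a,1]$. For a Gaussian matrix $X$ and a small constant $\epsilon$, Bernstein's inequality gives
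$$\Big|\langle y+EXz,\,y+E'Xz'\rangle-\|y\|^2-\tfrac{\operatorname{tr}EE'}{m}\langle z,z'\rangle\Big|\le\epsilon(\|y\|^2+\|z\|^2+\|z'\|^2) \tag{6}$$
except with probability $Ce^{-c_2\epsilon^2m}$. Given $y=(y_1,\dots,y_p)$, define the recursions
$$z_p=y_p,\quad z_j=y_j+D_jG_{j+1}'^\top z_{j+1},\qquad\quad x_1=y_1,\quad x_j=y_j+D_jG'_jx_{j-1}.$$
Then $J'^\top y=G_1'^\top z_1$. Consider the quadratic forms
$$y^\top J'J_{\mathbf 1}'^\top y,\qquad\|z_j\|^2,\qquad\|x_j\|^2 .$$
Iterating (6), each is within $C\epsilon\|y\|^2$ of a form $\sum_i d_i\|y_i\|^2$. The sum runs over the layers involved, and the $d_i\in[a^{2p},1]$ are deterministic. A union bound over $1/4$-nets of the coordinate subspaces of dimension $3pn$ makes this uniform over sparse $y$. These nets have $e^{O(n\log m)}=e^{o(m)}$ points in total. This proves (T2), and the same lower bound for the other two forms.

Now condition on $G'_{j+2},\dots,G'_p$. The columns $\Gamma'[K_{>j},b]$, for $b$ in layer $j$, are i.i.d. centered Gaussians with covariance form $\|z_{j+1}\|^2/m$. Likewise, given $G'_2,\dots,G'_{p-1}$, the rows of $\Gamma'[Q,K_{<p}]$ are i.i.d. centered Gaussians with covariance form $\|x_{p-1}\|^2/m$.

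By (F3) and a union bound over its $2pk$ groups, each fixed block is good with probability $1-o(1)$, for a suitable $c_0\le1$. Markov's inequality gives (T4). ∎

Put $\alpha=R^{-1}\Lambda^{-4}$. Call a neuron *$t$-small* at $u$ if its preactivation has absolute value at most $t/\sqrt m$. Since $\pi$ is $\Lambda$-Lipschitz,
$$\|u-u'\|\le\frac{t\sqrt\alpha}{2\Lambda}\quad\Longrightarrow\quad\#\Big\{b:|\pi_b(u)-\pi_b(u')|\ge\frac{t}{2\sqrt m}\Big\}\le\alpha m. \tag{7}$$

**Lemma 2.** With probability at least $1-e^{-m^{2/3}}$, every admissible $B$ satisfying Assumption 1 has the following property. There are a number $t\gtrsim1$ with $t\le1/R$ and a segment $u(s)$, $s\in[0,1]$, of length $\lesssim1$, such that

- $F(u(0))\le-3/(4R)$ and $F(u(1))\ge3/(4R)$;
- at most $3p\alpha m$ neurons are $t$-small at each point of the segment.

*Proof.* Put $\delta=\alpha/(4p)$. Delete $\lceil\delta m\rceil$ columns of each $G_j$. By (F2), with the stated probability, each remaining matrix has least singular value at least $\delta/4$. The update $W_j-G_j$ has at most $64R^2/\delta^2$ singular values above $\delta/8$. So $W_j$ is bounded below by $\delta/8$ on a subspace of codimension at most $2\delta m$.

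For every mask, $M_{j0}$ therefore has at most $\alpha m/2$ singular values below $\kappa=(a\delta/8)^p$. It follows that every submatrix formed by $\lceil\alpha m\rceil$ of its rows has at least $\alpha m/2$ singular values of size at least $\kappa$.

Start with the segment joining the hidden vectors of the two inputs in item 1 of Assumption 1. We translate it once for each layer. Suppose that, at every point, at most $3(j-1)\alpha m$ neurons in layers below $j$ are $t$-small. For $j=1$, take $t=1/R$. Translate by $\tau\xi$, where
$$\xi\sim N(0,I/m),\qquad\tau=\frac{t\sqrt\alpha}{8p\Lambda}.$$

Fix $s$ and suppose $\|\xi\|\le2$. By (7), a consistent mask changes in at most $3p\alpha m$ positions below layer $j$. There are at most $\alpha^{-C\alpha m}$ choices of the new mask on those layers together with a set $I$ of $\lceil\alpha m\rceil$ neurons in layer $j$. For each fixed choice, the Gaussian density bound gives
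$$\Pr\Big[\|M_{j0}[I,:](u(s)+\tau\xi)\|\le t'\sqrt{|I|/m}\Big]\le\Big(\frac{Ct'}{\tau\kappa}\Big)^{\alpha m/2}.$$
Take $t'=\tau\alpha^{C'}$ with $C'$ large. The sum over all choices is then at most $e^{-\alpha m}$.

Apply this to a net of the segment with spacing $t'\sqrt\alpha/(2\Lambda)$, which has $\lesssim1$ points. Some $\xi$ with $\|\xi\|\le2$ leaves at most $\alpha m$ neurons of layer $j$ that are $t'$-small at each net point. Apply (7) to layer $j$ and to the earlier layers. At every point of the translated segment, at most $3j\alpha m$ neurons in layers up to $j$ are $(t'/2)$-small. This completes the induction.

The total translation is at most $1/(4R\Lambda)$, which gives the endpoint bounds. ∎

Call a pool *oriented* if $\sqrt m\,w_i\in[1/R,R]$ on $P_p^+\cup Q$ and $\sqrt m\,w_i\in[-R,-1/R]$ on $P_p^-$. From now on we work on the events of Lemmas 1 and 2, and fix an admissible $B$ satisfying Assumption 1.

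**Lemma 3.** There are an oriented pool and a point $u^*$ such that $F(u^*)=0$ and $\pi_P(u^*)=0$. Fewer than $m$ preactivations vanish at $u^*$.

*Proof.* Take the segment and the number $t$ from Lemma 2. Put $\rho=t\sqrt\alpha/(2\Lambda)$ and $\beta=\rho/(2\Lambda)$. Choose a net $\{u_i\}$ of the segment with spacing $c_0\beta/(8\Lambda)$. It has $\lesssim1$ points. For each $i$, take a mask consistent with $u_i$, and weights $G'$ satisfying (T1)–(T3) for that mask. These three properties do not involve the pool.

By item 2 of Assumption 1, there are $\gtrsim m/n$ disjoint oriented pools. Average the squared norms in (5), and those of the vectors $\pi(u_i)$, over these pools. We obtain one pool such that, for all $i$, the vector $\pi_P(u_i)$ and the restrictions to the rows $P$ of the three differences in (5) have norm $\lesssim\sqrt{n/m}$. In particular,
$$\|\pi_P(u(s))\|\le c_0\beta/4\qquad\text{for all }s.$$

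For $y$ supported on $P$ with $\|y\|\le\beta$, put $u(s,y)=u(s)+J_{\mathbf 1}^\top y$. Both $u(s)$ and $u(s,y)$ lie within $\rho$ of the net point nearest to $u(s)$. Use the mask of that net point. By (7) and Lemma 2, the vector $\nu(u(s,y))-\nu(u(s))$ has at most $8p\alpha m$ nonzero entries. Its norm is at most $\Lambda^2\|y\|$.

For $\|y\|=\beta$, Eq. (1), (T2) and (T3) give
$$\langle y,\pi(u(s,y))\rangle\ge\beta^2\Big(c_0-\frac{c_0}4-C\Lambda^2\sqrt{\alpha\log m}-R^C\sqrt{n/m}\Big)>0 .$$
Also $F(u(0,y))<0<F(u(1,y))$ for all $\|y\|\le\beta$, since $\Lambda^2\beta\le1/(4R)$.

Subtract $(F,\pi_P)(u(s,y))$ from $(s,y)$, and project the result onto $[0,1]\times\{\|y\|\le\beta\}$. This continuous map has a fixed point by Brouwer's theorem. The inequalities above exclude fixed points on the boundary. So $F$ and $\pi_P$ vanish at the corresponding point $u^*$. By (7) and Lemma 2, at most $(3p+1)\alpha m<m$ preactivations vanish there. ∎

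**Lemma 4.** There are a block $K$, a mask $D$ and a point $\bar u$ with the following properties.

1. The vector $J\bar u$ vanishes on $K$, and $D=a$ on $K$. Outside $K$, the vector $J\bar u$ is positive where $D=1$ and negative where $D=a$. Also $\langle g_0,\bar u\rangle=0$.
2. For all $j$ and $t$, the nonnegative combinations of the vectors $(\Gamma[K_{>j},b],\,g_b)$, $b\in K^+_{j,t}\cup K^-_{j,t}$, fill $\mathbb R^{K_{>j}}\times\mathbb R$.

*Proof.* Take the pool and the point from Lemma 3, and let $Z\supset P$ be the set of neurons that vanish at $u^*$. Outside $Z$, let $D$ follow the signs at $u^*$. On $Z\setminus Q$, put $D=a$. The entries on $Q$ will be chosen below. They do not affect $J$ or $\Gamma$, because $Q$ lies in the last layer. Let $\bar g$ be the vector $g$ computed with the value $(1+a)/2$ on $Q$. Its norm is at most $\Lambda$.

*Choosing the block.* Apply Lemma 1 to this mask, completed arbitrarily on $Q$, and this pool. A uniformly random block contains a given neuron with probability $\lesssim1/n$. It contains two given neurons from different layers with probability $\lesssim1/n^2$. By (5), (T4) and Markov's inequality, some block is good for $G'$ and satisfies
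$$\|(\Gamma-\Gamma')[K,K]\|_F\lesssim n^{-1},\qquad\|(\Gamma-\Gamma')[Q,K]\|_F+\|\bar g_K\|\lesssim n^{-1/2}.$$
The resulting error in (B1) is $\lesssim m^{-3/4}$, against a margin of order $m^{-1/2}$. The error in (B2) is $\lesssim1$, against a margin of order $m^{1/4}$. So (B1) and (B2) hold for the trained weights with $c_0/2$ in place of $c_0$.

*Choosing the mask on $Q$.* We want $g_b>0$ on the groups $K^+_{j,t}$ and $g_b<0$ on the groups $K^-_{j,t}$. In layer $p$ this already holds, since $g_b=w_b$. For the earlier layers, write $D_{p,i}=\frac{1+a}2+\frac{1-a}2\epsilon_i$ for $i\in Q$. Then
$$g_{K_{<p}}=\bar g_{K_{<p}}+\frac{1-a}2\sum_{i\in Q}\epsilon_iw_i\,\Gamma[i,K_{<p}]^\top .$$
As $\epsilon$ ranges over $[-1,1]^Q$, the second term ranges over a compact convex set. By (B2), its support function is $\gtrsim n/m$ in every unit direction. So it contains a centered ball of radius $\gtrsim m^{-1/4}$. Since $\|\bar g_K\|\lesssim m^{-3/8}$ and $|K|\lesssim1$, some $\epsilon$ makes every coordinate of $g_{K_{<p}}$ equal to $\pm m^{-1/3}$, with the desired sign.

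A vertex of the polytope of such $\epsilon$ has at most $|K|$ coordinates outside $\{\pm1\}$. Rounding them changes $g_{K_{<p}}$ by at most $\Lambda R\sqrt{|K|/m}\lesssim m^{-1/2}$, which preserves the signs. This defines $D$ on $Q$.

*Property 2.* Let $(y,y_0)\ne0$. Choose the group whose sign agrees with $y_0$, or either group if $y_0=0$. By (B1), it contains a neuron $b$ with $\langle y,\Gamma[K_{>j},b]\rangle+y_0g_b>0$. Thus the cone lies in no closed halfspace through the origin, and it is the whole space.

*Property 1.* The mask is consistent with $u^*$, so $Ju^*=\pi(u^*)$ and $\langle g_0,u^*\rangle=0$. Since $|Z|<m$, item 3 of Assumption 1 gives a vector $v$ with $\langle g_0,v\rangle=0$ and any prescribed values of $Jv$ on $Z$. Prescribe $0$ on $K$. On $Z\setminus K$, prescribe $1$ where $D=1$ and $-1$ where $D=a$. Take $\bar u=u^*+\epsilon_0v$ for a sufficiently small $\epsilon_0>0$. ∎

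### A.4 Theorem 3 and Its Proof

Take $K$, $D$ and $\bar u$ from Lemma 4. Apply Eq. (1) to the narrow network $N$, using the all-$a$ mask. Its preactivations $z$ at input $h$ satisfy
$$z=J^Nh+\Gamma^N\nu^N,\qquad N(h)=\langle g_0^N,h\rangle+\langle g^N,\nu^N\rangle,\qquad\nu^N=(1-a)\max(z,0).$$
For $b\in K^+_{j,t}\cup K^-_{j,t}$, let $[b]$ denote neuron $t$ in layer $j$ of $N$.

We choose scales $\lambda_b\ge0$ from the last layer to the first. Suppose they have been chosen above layer $j$. For each neuron $q$ in layer $j$ of $N$, property 2 of Lemma 4 gives nonnegative scales satisfying
$$\sum_{[b]=q}\Gamma[b',b]\lambda_b=\lambda_{b'}\,\Gamma^N\big[[b'],q\big]\quad(b'\in K_{>j}),\qquad\quad\sum_{[b]=q}g_b\lambda_b=g^N_q. \tag{8}$$
By item 3 of Assumption 1, there is a matrix $S_0$ such that
$$J[b,:]\,S_0=\lambda_b\,J^N\big[[b],:\big]\quad(b\in K),\qquad\quad g_0^\top S_0=(g_0^N)^\top. \tag{9}$$
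Define $S(h)=S_0h+\chi\bar u$ for a large scalar $\chi$.

For $h\in\mathcal B$, put $\tilde\nu_b=\lambda_b\nu^N_{[b]}$ on $K$ and $\tilde\nu_b=0$ elsewhere. Let $\tilde\pi=JS(h)+\Gamma\tilde\nu$.

On $K$, Eqs. (8) and (9) and property 1 give $\tilde\pi_b=\lambda_bz_{[b]}$. Since $\lambda_b\ge0$ and $D=a$ there, we obtain $\sigma(\tilde\pi_b)-a\tilde\pi_b=\tilde\nu_b$.

Outside $K$, the term $\chi(J\bar u)_b$ determines the sign of $\tilde\pi_b$ once $\chi$ is large, uniformly on the bounded set $\mathcal B$. This sign agrees with the mask, so $\sigma(\tilde\pi_b)-(D\tilde\pi)_b=0=\tilde\nu_b$.

Thus $\tilde\pi$ solves the first equation in (1). By uniqueness, $\tilde\pi=\pi(S(h))$. The second equation in (1), together with (8) and (9), gives
$$F(S(h))=\langle g_0^N,h\rangle+\chi\langle g_0,\bar u\rangle+\langle g^N,\nu^N\rangle=N(h).$$
A union bound over $\ell$, for the events of Lemmas 1 and 2 and the operator norm bounds, gives the stated probability. ∎

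### A.5 Corollary 1 and Its Proof

The fixed readout satisfies item 2 of Assumption 1. We show that item 3 holds almost surely.

For a given top, mask and choice of $m-1$ rows, item 3 asks that a polynomial in the hidden weights be nonzero. To see that this polynomial is nontrivial, take the $W_j$ of the top to be permutation matrices. They can be chosen so that the selected rows of $J$ are positive multiples of distinct coordinate vectors. The vector $g_0$ then has no zero entry, so the $m$ vectors are independent. Hence item 3 fails only on a Lebesgue null set.

Next, SGD preserves absolute continuity for almost every step size. The argument is known (see Crăciun & Ghoshdastidar, 2025), and we include it to cover clipping. For a fixed minibatch, the clipped gradient $V(\theta)$ is locally Lipschitz on an open set of full measure. Wherever $V$ is differentiable, $\det(I-\eta\nabla V(\theta))$ is a polynomial in $\eta$ that equals 1 at $\eta=0$. By Fubini's theorem, for almost every $\eta$ it is nonzero for almost every minibatch and almost every $\theta$. By the area formula, preimages of null sets under $\theta\mapsto\theta-\eta V(\theta)$ are then null. The initialization has a density, so every iterate has one, and item 3 holds almost surely.

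Apply Theorem 1 in both directions, with $\mu$ the test distribution of the inputs. The logistic loss is 1-Lipschitz, so each stitched model has risk at most that of its bottom network plus $m^{-c}$.

Finally, $T$ clipped steps move the weights by at most $\eta bT$. If item 1 fails, then every example with one of the two labels has loss at least $\log(1+e^{-1/R})>1/2$. The risk then exceeds half the probability of the rarer label. ∎
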